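# Hub Detection in Ising Models: Minimax Sample Size and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hubs of a graphical model are the variables whose weighted degree far exceeds that of the others. For Gaussian data, Sánchez Gómez, Mo, Zhao and Liu showed that hubs can be read from the covariance spectrum without estimating the graph, and they asked what happens for binary data. We answer this question for Ising models and determine the minimax sample size of hub detection, with no assumption of sparsity or minimum edge strength. Suppose that there are $p$ variables, that a bounded number of hubs have weighted degree at least $\tau$, and that each non-hub has total coupling at most $\lambda$ to the other non-hubs. For $\lambda<1$, the sample size is of order $\log p+\sqrt{p\log p}/\tau$. For every $\lambda>1$, it is $(p/\tau)^{2/3}$ up to logarithmic factors. Both rates are attained in polynomial time, whereas learning the sign of one edge can take $p/\tau$ observations. The link between hubs and the spectrum breaks down at the same point $\lambda=1$. We replace it by a margin property that holds at all temperatures.

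## 1 Introduction

Dependent binary measurements, such as mutation indicators, neural spikes or votes, are commonly described by an Ising model. Often the scientific question concerns only the few variables that interact with many others. One would like to find these hubs from a sample that is too small to reveal the graph.

Estimation of the whole graph is well understood. Ravikumar et al. (2010) analyzed nodewise logistic regression. Bresler (2015), Vuffray et al. (2016) and Klivans and Meka (2017) showed that $O(\log p)$ observations suffice on both sides of the thermodynamic phase transition. These guarantees require a minimum edge strength. They are also exponential in the largest total coupling of a variable, which cannot be avoided in general (Santhanam and Wainwright, 2012). They therefore say little about models with hubs.

Methods designed for hubs include partial correlation screening (Hero and Rajaratnam, 2011) and penalized graph estimation (Tan et al., 2014; McGillivray et al., 2020). For Ising models, the closest work is Tandon and Ravikumar (2014). They identify hubs as the nodes whose neighborhoods cannot be estimated, in a regime where the other neighborhoods can. Neykov and Liu (2017) test graph properties under a minimum edge strength. Cao et al. (2018) detect stars and other subgraphs against an empty graph in high temperature ferromagnets.

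Our starting point is Sánchez Gómez et al. (2025). They define hubs by squared column norms of a Gaussian precision matrix, and show that hubs create spiked eigenvalues with localized eigenvectors. For a separation rate $p^\beta$, their method recovers the hubs from order $p^{3-2\beta}$ observations, or from fewer under structural assumptions on the covariance. They leave open whether the connection extends to binary data, and they give no lower bounds.

In this paper, we determine how many observations hub detection requires in Ising models. The answer has a phase transition at Dobrushin's threshold $\lambda=1$. For example, hubs of weighted degree $\sqrt p$ need order $\log p$ observations below the threshold and $p^{1/3+o(1)}$ above it. Graph recovery under bounded total coupling has no such transition. We also show that the spectral connection holds for a single hub when $\lambda<1$, and fails for every $\lambda>1$. To our knowledge, these are the first minimax rates for hub detection in an Ising model whose other interactions are unknown.

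The main tool is a test that distinguishes labels separable with normalized margin $\gamma$ from nearly random labels. It uses about $\gamma^{-4/3}$ observations for any bounded feature distribution, whereas learning a separator can take $\gamma^{-2}$. Kong and Valiant (2018) assess predictability from fewer observations than learning needs, under Gaussian assumptions in the classification case. Without distributional assumptions, testing a halfspace against *arbitrary* non-separable labels is nearly as hard as learning it (see Chen et al., 2026). Our saving comes from the randomness of the labels under the null hypothesis.

Section 2 defines hubs and describes their structure. Section 3 gives the procedures, Section 4 their guarantees and the lower bounds, and Section 5 some open questions. All proofs are in the Supplementary Materials at the end.

## 2 Ising Models and Hub Detection

We write $\|\cdot\|$ for the Euclidean or operator norm, $x_-=\max(-x,0)$ and $L=\log p$. Positive constants $c,C$ may change between occurrences and depend only on the parameters declared fixed. Throughout, $p$ is sufficiently large.

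We observe $n$ independent copies of $X\in\{-1,1\}^p$ with
$$P(x)\propto\exp\big(\tfrac12x^\top Jx+b^\top x\big),$$
where $J$ is symmetric with zero diagonal. The *local field* of variable $k$ is $F_k(x)=b_k+\sum_jJ_{kj}x_j$, so that $E(X_k\mid X_{-k})=\tanh F_k(X)$.

### 2.1 Weighted Degree and Hubs

Following Sánchez Gómez et al. (2025), we measure connectivity by the weighted degree $\alpha_k=\sum_jJ_{kj}^2$.

**Definition 1 (Hub Set).** Fix $\lambda,B>0$. A set $\mathcal H$ is a *$(\tau,\lambda,B)$-set of hubs* if
$$\sum_{i\notin\mathcal H}|J_{ji}|\le\lambda,\qquad |b_j|+\sum_{h\in\mathcal H}|J_{jh}|\le B\qquad\text{for all }j\notin\mathcal H,$$
and
$$\sum_{j\notin\mathcal H}J_{hj}^2\ge\max\{\tau,\alpha_h/2\}\qquad\text{for all }h\in\mathcal H.$$

We use the constants
$$\Lambda=\lambda+B,\qquad c_0=\frac{1}{(1+\lambda)\cosh^4\Lambda},\qquad \eta=\frac1{1+e^{4\Lambda}}.$$
A non-hub has $\alpha_j\le\Lambda^2$. Thus $\mathcal H$ is unique once $\tau>\Lambda^2$, and $\tau$ plays the role of the separation rate. The graph may be complete, the couplings may have either sign, and the external fields of the hubs are unrestricted. Hubs need not have comparable degrees.

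The parameter $\lambda$ bounds the inverse temperature of the non-hubs. When $\lambda<1$, they satisfy Dobrushin's condition given the hubs. When $\lambda>1$, they may have long range order.

### 2.2 Hubs and the Covariance Spectrum

We first ask whether a hub creates a spike in $\Sigma^{-1}$, where $\Sigma=\operatorname{Cov}(X)$.

**Proposition 1.** *Fix $\lambda,B>0$.*

*(I) Suppose that $\lambda<1$ and $\mathcal H=\{h\}$. The smallest eigenvalue of $\Sigma$ is at most $C/\tau$, and all others are at least $c_0$. A unit eigenvector $v$ for the smallest eigenvalue has $v_h^2\ge1-C/\tau$.*

*(II) Suppose that $\lambda>1$. There is a model with a single hub and $\tau\ge cp$ for which $\Sigma\succeq cI$.*

Part (I) is the binary analogue of the Gaussian phenomenon. By Part (II), beyond the threshold even a hub joined to a constant fraction of the variables need not create a diverging eigenvalue of $\Sigma^{-1}$.

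### 2.3 Hubs and Margins

A different signature survives at all temperatures.

**Proposition 2.** *For any $\lambda,B>0$ and any hub $h$,*
$$E\,e^{-X_hF_h(X)}\le\exp\Big(-\frac{c_0}2\sum_{j\notin\mathcal H}J_{hj}^2\Big).$$

Hence $X_hF_h(X)\ge c\alpha_h$ except with probability $e^{-c\tau}$. A hub is therefore almost a linear threshold function of the other variables, with normalized margin at least of order $\sqrt{\tau/p}$. A non-hub, in contrast, takes each value with conditional probability at least $\eta$. We will detect the margin without learning the threshold function.

## 3 Methodology

Let $\operatorname{clip}(s)$ be the projection of $s$ onto $[-1,1]$, and let $\varphi(s)=1-\operatorname{clip}(s)\in[0,2]$. Let $\rho$ be a convex function with $\rho'=-\varphi$. Up to normalization, this is the modified Huber loss of Zhang (2004). For a batch size $m$, put
$$\kappa=c_1/L,\qquad T=C_1\sqrt{mL},$$
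where $c_1$ is a small absolute constant and $C_1$ is a large constant depending on $\Lambda$.

Given vectors $z_1,\dots,z_{2m}$, compute
$$v=\operatorname*{argmin}_{u}\Big\{\tfrac12\|u\|^2+\sum_{t=1}^m\rho(u^\top z_t)\Big\},$$
and compute $v'$ in the same way from $z_{m+1},\dots,z_{2m}$. The **overlap test** rejects if
$$v^\top v'>T\qquad\text{or}\qquad\#\{t\le m:|v^\top z_t|>1/4\}>T.$$

**Algorithm 1 (Any Temperature).** The input is $n=(2\ell+1)m$ observations. For each $k$, write $y=X_k$ and $x=X_{-k}$.

1. On the first $m$ observations, minimize $\sum\{\log\cosh f(x)-yf(x)\}$ over affine $f$ whose coefficients, including the intercept, have $\ell_1$-norm at most $\Lambda$. Call the minimizer $\hat f$.
2. Keep each remaining observation independently with probability $\exp\{-\Lambda-y\hat f(x)\}$. Set $z=\kappa y\,(x,\sqrt p)/\sqrt{2p}$ if it is kept, and $z=0$ otherwise.
3. Run the overlap test on $\ell$ disjoint groups of $2m$ vectors. Put $k$ in $\widehat{\mathcal H}$ if any of the tests rejects.

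The algorithm consists of convex programs, and it uses neither $\tau$ nor the number of hubs. Step 2 is a form of local case-control sampling (Fithian and Hastie, 2014). It turns a non-hub into a nearly fair coin and preserves the margin of a hub.

The exponent $2/3$ arises as follows, ignoring logarithms. The ridge penalty damps directions of large variance, as in regularized two-sample tests (Hagrass et al., 2024). The noise in $v^\top v'$ is then of order $\sqrt m$, however strongly the variables are correlated. Since $v$ is a *nonnegative* combination of the $z_t$, a margin forces it to have a component of order $m\sqrt{\tau/p}$ along the separating direction. The signal $m^2\tau/p$ exceeds the noise once $m\gg(p/\tau)^{2/3}$. The second rejection rule covers the case where many observations leave the quadratic part of the loss.

At high temperature, a comparison of conditional means does better. Suppose that $|\mathcal H|\le r$, and set $m=\lfloor\eta4^{-r-1}n\rfloor$. For $k\notin S$, $|S|\le2r$ and $s\in\{-1,1\}^S$, the *cell* $(k,S,s)$ consists of the observations with $X_S=s$. It is *populated* if it has at least $4^{-r}n$ observations. It *passes* if each value of $X_k$ occurs in it at least $2m$ times and
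$$\hat\Delta_1^\top\hat\Delta_2\le C_2\big(1+\sqrt{pL}/n\big).$$
Here $C_2$ is a large constant. The vector $\hat\Delta_1$ is the difference between the averages of the coordinates outside $S\cup\{k\}$ over the cell's first $m$ observations with $X_k=1$ and its first $m$ with $X_k=-1$. The vector $\hat\Delta_2$ uses the next $m$ of each. This is a split-sample form of the statistic of Chen and Qin (2010).

**Algorithm 2 (High Temperature).** Declare $k$ a non-hub if there is a set $S_0\not\ni k$ with $|S_0|\le r$ such that, for every $S_1\not\ni k$ with $|S_1|\le r$, all populated cells $(k,S_0\cup S_1,s)$ pass. The remaining variables form $\widehat{\mathcal H}$.

The running time is $np^{2r+O(1)}$.

## 4 Theoretical Properties

Let $n^*$ be the smallest $n$ for which some estimator, possibly randomized, satisfies $P(\widehat{\mathcal H}=\mathcal H)\ge3/4$ in every model with a $(\tau,\lambda,B)$-set of at most $r$ hubs. Our main result is the following.

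**Theorem 1 (Minimax Sample Size).** *Fix $\lambda,B>0$ and $r\ge1$. There is a constant $\tau_0$ such that the following hold for $\tau_0\le\tau\le B^2p/2$.*

*(I) If $\lambda<1$, then*
$$c\Big(\log p+\frac{\sqrt{p\log p}}\tau\Big)\le n^*\le C\Big(\log p+\frac{\sqrt{p\log p}}\tau\Big).$$

*(II) If $\lambda>1$, then*
$$c\Big(\frac p\tau\Big)^{2/3}(\log p)^{-4/3}\le n^*\le C\Big(\frac p\tau\Big)^{2/3}(\log p)^{5/3}.$$

*Both upper bounds are attained in polynomial time.*

For $\tau=p^\beta$ with $0<\beta<1$, the sample sizes are as follows, up to logarithms.

| Task | Sample size |
|---|---|
| All hubs, $\lambda<1$ | $p^{\max(1/2-\beta,\,0)}$ |
| All hubs, $\lambda>1$ | $p^{2(1-\beta)/3}$ |
| Sign of one hub edge | at least $p^{1-\beta}$ |

For the last row, take a star with $d\ge p/2$ edges of weight $\theta=\sqrt{\tau/d}$. Reversing one sign gives Kullback–Leibler divergence $2\theta\tanh\theta\le4\tau/p$ per observation. At every temperature, finding all hubs is thus polynomially easier than learning one of their edges.

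### 4.1 Upper Bounds

The guarantee for the overlap test does not involve the Ising model.

**Proposition 3.** *Fix $\eta\in(0,1)$ and $C_0>0$, and take $C_1$ sufficiently large. Let $3\le m\le p^2$, and let $(u,y)\in\mathbb R^p\times\{-1,1\}$ be any random pair with $\|u\|\le\kappa$. Apply the overlap test to $2m$ independent copies of $z=yu$.*

*(I) If $|E(y\mid u)|\le1-\eta$ and $E\{E(y\mid u)^2\}\le C_0\sqrt{L/m}$, the test rejects with probability at most $p^{-5}$.*

*(II) Suppose that a unit vector $w$ and a number $\gamma>0$ satisfy*
$$P(w^\top z\ge\gamma)\ge\eta,\qquad E(w^\top z)_-\le\eta\gamma/16,\qquad\eta\gamma m\ge80\sqrt T.$$
*Then the test rejects with probability at least $3/4$.*

The bias allowed in Part (I) matches the slow rate of $\ell_1$-constrained logistic regression. This is why no sparsity is needed.

**Theorem 2 (Any Temperature).** *Fix $\lambda,B>0$, and let $\mathcal H$ be a $(\tau,\lambda,B)$-set of hubs of any size, with $\tau\ge\tau_0$. If $C(p/\tau)^{2/3}L^{5/3}\le m\le p^2$, then Algorithm 1 satisfies*
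$$P(\widehat{\mathcal H}\ne\mathcal H)\le|\mathcal H|\,4^{-\ell}+(\ell+1)p^{-4}.$$

With $\ell=\lceil2L\rceil$, any number of hubs is recovered with probability $1-O(1/p)$ from $O\{(p/\tau)^{2/3}L^{8/3}\}$ observations. This is sublinear in $p$ even when the separation is only a large constant.

**Theorem 3 (High Temperature).** *Fix $\lambda<1$, $B$ and $r$. If $|\mathcal H|\le r$, $\tau\ge\tau_0$ and $n\ge C(L+\sqrt{pL}/\tau)$, then Algorithm 2 satisfies $P(\widehat{\mathcal H}\ne\mathcal H)\le1/p$.*

### 4.2 Lower Bounds

**Theorem 4.** *Fix $\lambda,B>0$, and let $r=1$ and $\tau_0\le\tau\le B^2p/2$.*

*(I) For every $\lambda$, $n^*\ge c(L+\sqrt{pL}/\tau)$.*

*(II) If $\lambda>1$, then $n^*\ge c(p/\tau)^{2/3}L^{-4/3}$.*

Theorem 1 follows from Theorems 2–4, with a constant $\ell$ such that $r4^{-\ell}\le1/8$.

In Part (II), the non-hubs form about $n$ ordered blocks, each of which acts as a single random sign. An arbitrarily small additional coupling then ties the hub to a hidden linear combination of these signs. The use of phases as spins goes back at least to Sly (2010). The difficulty of seeing a hidden constraint is familiar from negatively spiked models (Kelner et al., 2024) and from antiferromagnets (Neykov and Liu, 2017).

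## 5 Discussion

Hubs in binary data can be found long before their edges can. Unlike graph recovery, the task is sensitive to the phase transition of the background, and its spectral signature can vanish at the same threshold.

Several questions remain. At $\lambda=1$, Theorems 2 and 4(I) apply but do not match. For $\lambda>1$, our bounds differ by a factor $(\log p)^3$. The low temperature lower bound uses dense couplings of both signs, so bounded-degree or ferromagnetic backgrounds may have smaller exponents. Our constants are not optimized, and we have not evaluated the procedures numerically.

## Supplementary Materials

We use two standard facts.

- In the Curie–Weiss model on $q$ spins, with all couplings $\lambda_0/q$, no field and $\lambda_0>1$, the absolute average spin converges in probability to a positive constant (Ellis, 1985).
- For a function $f$ of independent variables, $\operatorname{Var}f\le\sum_tE(f-f^{(t)})^2$ whenever $f^{(t)}$ does not depend on the $t$-th variable. This is the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1).

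### S1 Proofs of Propositions 1 and 2

A bound like Part (i) of the next lemma appears in Dagan et al. (2021). We give a direct proof.

**Lemma S1.** *Let $Y$ follow an Ising model with $\max_j\sum_i|J_{ji}|\le\lambda$.*

*(i) If all local fields are bounded by $\Lambda$, then $\operatorname{Cov}(Y)\succeq c_0I$.*

*(ii) If $\lambda<1$, then for any external field $\operatorname{Cov}(Y)\preceq(1-\lambda)^{-1}I$, and $Y-EY$ is sub-Gaussian with variance proxy $(1-\lambda)^{-1}$.*

*Proof.* (i) The residual $\xi_j=Y_j-\tanh F_j(Y)$ is orthogonal to all functions of $Y_{-j}$, and $E\xi_jY_j=E\xi_j^2\in[\cosh^{-2}\Lambda,1]$. For $i\ne j$, the residual $\xi_j$ is within $|J_{ij}|$ of a function of $Y_{-i}$, so $|E\xi_i\xi_j|\le|J_{ij}|$. Therefore
$$\operatorname{Cov}(u^\top Y,u^\top\xi)\ge\|u\|^2\cosh^{-2}\Lambda,\qquad\operatorname{Var}(u^\top\xi)\le(1+\lambda)\|u\|^2.$$
The Cauchy–Schwarz inequality gives the claim.

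(ii) Dobrushin's interdependence coefficients are at most $|J_{ij}|$. The covariance estimate of Föllmer (1982) gives $|\operatorname{Cov}(Y_i,Y_j)|\le\sum_{k\ge0}(|J|^k)_{ij}$, where $|J|$ is taken entrywise. The row sums of this bound are at most $(1-\lambda)^{-1}$. The Hessian of the cumulant generating function is a covariance under a changed field, so it obeys the same bound. ∎

**Lemma S2.** *Let $h\in\mathcal H$, and let $S\supseteq\mathcal H\setminus\{h\}$ with $h\notin S$. Condition on $X_S$. Let $Y$ collect the coordinates outside $S\cup\{h\}$, and let $\theta$ be their couplings to $h$. Then*
$$Ee^{-X_hF_h}\le e^{-c_0\|\theta\|^2/2},\qquad\|E(Y\mid X_h=1)-E(Y\mid X_h=-1)\|\ge2c_0\|\theta\|.$$

*Proof.* Let $\nu$ be the conditional law of $Y$ after the edges to $h$ are deleted, and let $\Phi(s)=\log E_\nu e^{sF_h}$. For $|s|\le1$, Lemma S1(i) applies to $\nu$ tilted by $e^{sF_h}$. Hence $\Phi''(s)\ge c_0\|\theta\|^2$. The law of $(X_h,Y)$ is proportional to $\nu\,e^{X_hF_h}$, and $\Phi(0)=0$, so
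$$Ee^{-X_hF_h}=\frac2{e^{\Phi(1)}+e^{\Phi(-1)}}\le e^{-\{\Phi(1)+\Phi(-1)\}/2}\le e^{-c_0\|\theta\|^2/2}.$$
The inner product of $\theta$ with the difference of means is $\Phi'(1)-\Phi'(-1)\ge2c_0\|\theta\|^2$. ∎

Taking $S=\mathcal H\setminus\{h\}$ and averaging over $X_S$ proves Proposition 2.

*Proof of Proposition 1.* With a single hub, conditioning on $X_h$ and applying Lemma S1(i) gives
$$u^\top\Sigma u\ge c_0\|u_{-h}\|^2.\tag{1}$$

(I) By (1), at most one eigenvalue is below $c_0$. Let $\Delta$ be the difference of means in Lemma S2 with $S=\emptyset$. Set $u_h=1$ and $u_{-h}=-2\Delta/\|\Delta\|^2$. Then $E(u^\top X\mid X_h)$ is constant, so Lemma S1(ii) gives $u^\top\Sigma u\le C/\|\Delta\|^2\le C/\tau$. Since $\|u\|\ge1$, this bounds the smallest eigenvalue. Applying (1) to its eigenvector gives the last claim.

(II) Fix $\lambda_0\in(1,\lambda)$, and put $\epsilon=(\lambda-\lambda_0)/4$, $\theta=B/2$ and $q=\lfloor(p-1)/5\rfloor$. Take a Curie–Weiss block of $q$ spins with parameter $\lambda_0$ and average $M$. For each $\sigma=\pm1$, add $q$ spins with local field $\epsilon M+\theta+\sigma\theta X_h$, and $q$ spins with local field $-\epsilon M+\theta+\sigma\theta$. The block and the hub have no external field, and all other spins are isolated. Definition 1 holds with $\tau=2q\theta^2$.

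Summing out the $4q$ added spins multiplies the Curie–Weiss weight by a constant times
$$\{\cosh(2\theta+\epsilon M)\cosh(2\theta-\epsilon M)\cosh^2(\epsilon M)\}^q.$$
This factor is free of $X_h$, even in $M$ and increasing in $|M|$. So $X_h$ is a fair sign independent of the block, $M$ is symmetric, and $P(|M|\ge c)\ge1/2$.

Let $d(s)=\tanh(\epsilon s+2\theta)-\tanh(\epsilon s)$. Since $d(-s)>d(s)$ for $s>0$, we have $\operatorname{Var}d(M)\ge c$. For every $u$, there are a number $a$ and a function $g$ with
$$E(u^\top X\mid X_h,M)=X_h\{u_h+a\,d(M)\}+g(M).$$
Hence
$$u^\top\Sigma u\ge E\{u_h+a\,d(M)\}^2\ge u_h^2\,\frac{\operatorname{Var}d(M)}{E\,d(M)^2}\ge cu_h^2.$$
Together with (1), this gives $\Sigma\succeq cI$. ∎

### S2 Proof of Proposition 3

Write $s_t=v^\top z_t$. Stationarity, and the bound $s\varphi(s)\le1/4$, give
$$v=\sum_{t=1}^m\varphi(s_t)z_t,\qquad\|v\|^2\le m/4.\tag{2}$$

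**Part (I).** Put $\beta_t=E(y_t\mid u_t)$ and $A_0=I+\sum_tu_tu_t^\top$. We compare $v$ with
$$v^\circ=A_0^{-1}\sum_t(y_t-\beta_t)u_t.$$
For any $e$, we have $\sum_t(e^\top A_0^{-1}u_t)^2\le\|e\|^2$. Conditionally on the $u_t$, Hoeffding's inequality gives
$$P\big(|e^\top v^\circ|>4\sqrt L\,\|e\|\big)\le2p^{-8}.\tag{3}$$
Let $a_t=u_t^\top v^\circ$. By (3) and another use of Hoeffding's inequality, with probability $1-O(p^{-6})$ both batches satisfy
$$\max_t|a_t|\le4\kappa\sqrt L\le\eta/8,\qquad\sum_t\beta_t^2\le(C_0+2)\sqrt{mL}.$$

On this event, let $d=v-v^\circ$ and $d_t=u_t^\top d$. We have
$$v=\sum_t\{y_t-\operatorname{clip}(a_t+d_t)\}u_t,\qquad v^\circ=\sum_t(y_t-\beta_t-a_t)u_t.$$
Subtracting and taking the inner product with $d$ yields
$$\|d\|^2+\sum_t\{\operatorname{clip}(a_t+d_t)-a_t\}d_t=\sum_t\beta_td_t.$$
Let $g(x)=\min(x^2,|x|)$. The $t$-th summand on the left is at least $(1-\eta/8)g(d_t)$. On the right, $\beta_td_t\le(1-\eta/2)g(d_t)+\beta_t^2$. This follows from $|\beta_t|\le1-\eta$ when $|d_t|\ge1$, and from $\beta_td_t\le(\beta_t^2+d_t^2)/2$ otherwise. Therefore
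$$\|d\|^2+\frac{3\eta}8\sum_tg(d_t)\le\sum_t\beta_t^2\le\min\{m,\,C\sqrt{mL}\}.\tag{4}$$

If $|s_t|>1/4$, then $|d_t|>1/8$. By (4), there are at most $C\sqrt{mL}$ such indices. With primes denoting the second batch,
$$v^\top v'=(v^\circ)^\top v'+d^\top v^{\circ\prime}+d^\top d'.$$
The batches are independent. So (2), (3) and (4) bound each term by $C\sqrt{mL}$, outside a further event of probability $O(p^{-8})$. Taking $C_1$ large proves Part (I).

**Part (II).** Fix a smooth nondecreasing function $\chi$ with $\chi(x)=e^x$ for $x\le-1$ and $\chi(x)=1$ for $x\ge0$. Put
$$K=6\log m,\qquad\psi(s)=\chi\{K(s^2-1/4)\},\qquad N=\sum_{t=1}^m\psi(s_t).$$
Then $\psi(s)=1$ for $|s|\ge1/2$, and $\psi(s)\le1/m$ for $|s|\le1/4$. Also $|\psi'|\le CK\psi$ and $|\psi''|\le CK^2\psi$, with absolute constants, and $K\kappa\le12c_1$. The count used by the test is at least $N-1$.

*Step 1: stability of the fit.* Let $v^{(t)}$ be the fit without $z_t$, and let $\Delta_t=v-v^{(t)}$. Subtracting the two stationarity equations gives
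$$\Big(I+\sum_{i=1}^m\omega_{ti}z_iz_i^\top\Big)\Delta_t=\varphi_tz_t,\qquad\varphi_t=\varphi(z_t^\top v^{(t)})\in[0,2].$$
Here $\omega_{ti}\in[0,1]$ is the difference quotient of $\operatorname{clip}$ between $s_i$ and $s_i-z_i^\top\Delta_t$, taken to be $1$ if these coincide. It follows that $\|\Delta_t\|\le2\kappa$ and $|z_i^\top\Delta_t|\le2\kappa^2\le1/4$. Consequently $\omega_{ti}=1$ for all $i$ in $G=\{i:|s_i|\le3/4\}$. Note that $|G^c|\le N$.

Let
$$A=I+\sum_{i\in G}z_iz_i^\top,\qquad\zeta_i=A^{-1/2}z_i,\qquad D_t=A^{1/2}\Delta_t.$$
Then $\|\zeta_i\|\le\kappa$ and $\sum_{i\in G}\zeta_i\zeta_i^\top\preceq I$. Moreover,
$$D_t=\varphi_t(I+U_t)^{-1}\zeta_t,\qquad 0\preceq U_t:=\sum_{i\notin G}\omega_{ti}\zeta_i\zeta_i^\top\preceq U:=\sum_{i\notin G}\zeta_i\zeta_i^\top.$$
In particular $\|D_t\|\le2\kappa$. Since $x^2/(1+x)^2\le x/4$ for $x\ge0$,
$$\sum_{t\in G}\|D_t-\varphi_t\zeta_t\|^2\le\sum_{t\in G}\zeta_t^\top U\zeta_t\le\operatorname{tr}U\le\kappa^2N.$$
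Also $\sum_{t\notin G}\|D_t\|^2\le4\kappa^2N$. Hence
$$\sum_{t=1}^mD_tD_t^\top\preceq8I+R,\qquad R\succeq0,\qquad\operatorname{tr}R\le6\kappa^2N.\tag{5}$$
Because $A\succeq I$, a bound of the same form holds for $\sum_t\Delta_t\Delta_t^\top$. The Efron–Stein inequality, applied to each linear functional of $v$, gives
$$V:=\operatorname{Cov}(v)\preceq8I+\bar R,\qquad\bar R\succeq0,\qquad\operatorname{tr}\bar R\le6\kappa^2EN.\tag{6}$$

*Step 2: concentration of $N$.* Let $N^{(t)}=\sum_{i\ne t}\psi(z_i^\top v^{(t)})$. For $i\notin G$, the value of $\psi$ is $1$ under both fits. Over an interval of length $2\kappa^2$, the function $\psi$ changes by a bounded factor. Taylor's formula therefore gives
$$|N-N^{(t)}|\le C\psi(s_t)+|e^\top D_t|+CK^2Q_t,$$
where
$$e=\sum_{i\in G}\psi'(s_i)\zeta_i,\qquad Q_t=\sum_{i\in G}\psi(s_i)(\zeta_i^\top D_t)^2.$$
We have $\|e\|^2\le\sum_i\psi'(s_i)^2\le CK^2N$ and $Q_t\le\|D_t\|^2\le4\kappa^2$. With $\Gamma=8+6\kappa^2N$, (5) yields
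$$\sum_t(e^\top D_t)^2\le CK^2N\Gamma,\qquad\sum_tQ_t^2\le4\kappa^2\sum_tQ_t\le4\kappa^4N\Gamma.$$
By the Efron–Stein inequality, for small enough $c_1$,
$$\operatorname{Var}N\le CK^2E(N+\kappa^2N^2)\le CK^2EN+\tfrac1{100}E(N^2).\tag{7}$$

*Step 3: the case $EN\ge4T$.* We have $T/K^2\to\infty$ as $p\to\infty$, uniformly in $m$. So (7) implies $\operatorname{Var}N\le(EN)^2/16$. With probability at least $3/4$, we get $N\ge2T$, and the count exceeds $T$.

*Step 4: the case $EN<4T$.* Necessarily $\gamma\le\kappa$. The hypothesis $\eta\gamma m\ge80\sqrt T$ then forces $m\ge cL^{5/3}$, so $EN\le\eta m/2$. Since $0\le\varphi\le2$, and $\varphi\ge1/2$ on $[-1/2,1/2]$, (2) gives
$$w^\top v\ge\frac\gamma2\big(\#\{t\le m:w^\top z_t\ge\gamma\}-N\big)-2\sum_t(w^\top z_t)_-.$$
Thus $\mu=Ev$ satisfies $\|\mu\|\ge\eta\gamma m/8\ge10\sqrt T$.

By (6), $\operatorname{tr}\bar R\le T$ and $\|V\|\le2T$. With (2), this gives
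$$\operatorname{tr}V^2\le8\operatorname{tr}V+\|V\|\operatorname{tr}\bar R\le2m+2T^2\le4T^2.$$
The overlap $v^\top v'$ has mean $\|\mu\|^2\ge100T$. Its variance is $2\mu^\top V\mu+\operatorname{tr}V^2\le4T\|\mu\|^2+4T^2$. By Chebyshev's inequality, it exceeds $\|\mu\|^2/2>T$ with probability at least $3/4$. ∎

### S3 Proof of Theorem 2

Write $z=yu$, with $u=0$ for a discarded observation. For such an observation we may regard $y$ as a fresh fair sign, since this does not change $z$. Always $\|u\|\le\kappa$.

*Non-hubs.* For $k\notin\mathcal H$, the field $F_k$ is feasible in Step 1. The loss is bounded and 2-Lipschitz in $f$, and the class has Rademacher complexity at most $\Lambda\sqrt{2\log(2p)/m}$. Symmetrization, contraction and the bounded differences inequality bound the excess risk of $\hat f$ by $C\sqrt{L/m}$, with probability $1-p^{-5}$. This is the argument of Wu et al. (2019).

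Since $E(y\mid x)=\tanh F_k$, the excess risk is at least $E(\hat f-F_k)^2/(2\cosh^2\Lambda)$. Hence $E(\hat f-F_k)^2\le C_0\sqrt{L/m}$.

Condition on such an $\hat f$. For a kept observation, the law of $y$ given $x$ is proportional to $e^{y(F_k-\hat f)}$. So $E(y\mid u)=\tanh(F_k-\hat f)$, which is at most $\tanh2\Lambda\le1-\eta$ in absolute value. Proposition 3(I) applies, and $k$ is selected with probability at most $(\ell+1)p^{-5}$.

*Hubs.* Let $h\in\mathcal H$ and $a=\sum_{j\notin\mathcal H}J_{hj}^2$, so that $\tau\le a\le B^2p$ and $\alpha_h\le2a$. Put
$$M=\max\big\{c_0a/4,\ |b_h|-\sqrt{2pa}\big\},\qquad R^2=\alpha_h+b_h^2/p.$$
Always $|F_h|\ge|b_h|-\sqrt{2pa}$, so $yF_h<M$ implies $yF_h<c_0a/4$. Proposition 2 gives
$$P(yF_h<M)\le e^{-c_0a/4},\qquad E(yF_h)_-\le e^{-c_0a/2}.\tag{8}$$
If $|b_h|\le2\sqrt{2pa}$, then $R^2\le10a$. Otherwise $M\ge|b_h|/2$ and $R^2\le2b_h^2/p$. In both cases $M/R\ge c\sqrt\tau$.

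Take $w=(J_{h,-h},\,b_h/\sqrt p)/R$ and $\gamma=\kappa M/(R\sqrt{2p})$. Then $\gamma\ge c\kappa\sqrt{\tau/p}$, and a kept observation has $w^\top z=\gamma\,yF_h/M$. Whatever $\hat f$ is, each observation is kept with probability at least $e^{-2\Lambda}\ge2\eta$.

By (8), the first two conditions of Proposition 3(II) hold for $\tau\ge\tau_0$. The third holds when $m^{3/2}\ge C(p/\tau)L^{5/2}$. Given $\hat f$, the $\ell$ tests are independent, so $h$ is missed with probability at most $4^{-\ell}$. A union bound completes the proof. ∎

### S4 Proof of Theorem 3

Call a cell *clean* if $\mathcal H\subseteq S\cup\{k\}$. Fix a clean cell and condition on the data columns in $S\cup\{k\}$. Suppose that each value of $X_k$ occurs at least $2m$ times in the cell, and let $\Delta$ be the population difference of means.

By Lemma S1(ii), $\hat\Delta_i=\Delta+\xi_i$, where $\xi_1,\xi_2$ are independent, centered and sub-Gaussian with variance proxy $C/m$. With probability $1-p^{-2r-3}$,
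$$\|\xi_1\|\le C\sqrt{p/m},\qquad|\Delta^\top\xi_1|\le C\|\Delta\|\sqrt{L/m},\qquad|\hat\Delta_1^\top\xi_2|\le C\|\hat\Delta_1\|\sqrt{L/m}.$$
These bounds imply
$$\big|\hat\Delta_1^\top\hat\Delta_2-\|\Delta\|^2\big|\le\tfrac14\|\Delta\|^2+C\sqrt{pL}/n.\tag{9}$$

If $k\notin\mathcal H$, each value of $X_k$ has conditional probability at least $\eta$. Since $n\ge CL$, a populated cell meets the counting requirement with probability $1-p^{-2r-3}$. The conditional covariance of $X_k$ with the remaining coordinates is $\Delta\operatorname{Var}(X_k\mid X_S=s)/2$. Lemma S1(ii) therefore gives $\|\Delta\|\le1/\{\eta(1-\lambda)\}$. By (9), the cell passes if $C_2$ is large.

If $k\in\mathcal H$, Lemma S2 gives $\|\Delta\|^2\ge4c_0^2(\tau-2rB^2)\ge2c_0^2\tau$. For $\tau\ge\tau_0$ and $n\ge C\sqrt{pL}/\tau$, the cell fails, either by the counting requirement or by (9).

There are $O(p^{2r+1})$ cells, so these conclusions hold for all populated clean cells with probability at least $1-1/p$. A non-hub is then certified by $S_0=\mathcal H$. For a hub $k$ and any $S_0$, take $S_1=\mathcal H\setminus\{k\}$. The resulting cells are clean, and there are at most $4^r$ of them. One is populated, and it fails. ∎

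### S5 Proof of Theorem 4

**Part (I).** Split the variables into $\lfloor p/2\rfloor$ candidates and $d=\lceil p/2\rceil$ leaves. Let $\theta=\sqrt{\tau/d}\le B$. For a candidate $h$ and signs $\sigma\in\{-1,1\}^d$, let $P_{h,\sigma}$ be the star with center $h$, couplings $\theta\sigma_j$ and no field. Its density relative to the uniform law is $\prod_j(1+\sigma_jx_hx_j\tanh\theta)$.

For fixed $\sigma$, the law of the leaves does not depend on $h$. Let $R$ be the product of this law with the uniform law on the candidates. Then $P_{h,\sigma}\le2R$ pointwise. The success probability of any estimator, averaged over $h$, is thus at most $2^n/\lfloor p/2\rfloor$. This proves $n^*\ge cL$, which suffices if $\tau>\sqrt{p/L}$.

Now let $\tau\le\sqrt{p/L}$ and $n\le c\sqrt{pL}/\tau$. Let $\mathcal L$ be the likelihood ratio of the sample against the uniform law, averaged over $h$ and $\sigma$. Write $y_h\in\{-1,1\}^n$ for the data column of candidate $h$. Integrating out the leaves and using $1+x\le e^x$, we get, for independent uniform $h,h'$,
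$$E\mathcal L^2\le E\cosh^d(\theta^2y_h^\top y_{h'})\le E\exp\Big\{\frac{\tau^2(y_h^\top y_{h'})^2}p\Big\}\le\frac3pe^{\tau^2n^2/p}+\Big(1-\frac{2\tau^2n}p\Big)^{-1/2}.$$
The two terms correspond to $h=h'$ and $h\ne h'$. We have $\tau^2n^2/p\le c^2L$ and $\tau^2n/p\le c$. For small $c$, the mixture is therefore within $1/4$ in total variation of the uniform law, which has no hubs. No estimator succeeds with probability $3/4$ under both.

**Part (II).** Let $1\le n\le c(p/\tau)^{2/3}L^{-4/3}$, where $c$ is chosen last.

*Step 1: the models.* Fix $\lambda_0\in(1,\lambda)$. Let $D=\lceil C_3nL\rceil$ and $q=\lfloor(p-2)/D\rfloor$, so that $q\to\infty$. Under a base law $Q$, there are $D$ independent Curie–Weiss blocks of size $q$ and parameter $\lambda_0$. All other variables, including $X_1$ and $X_2$, are independent fair signs.

Let $M\in[-1,1]^D$ be the vector of block averages, and let $\mathbf M$ be its $n\times D$ data matrix. Under $Q^n$, the entries of $\mathbf M$ are independent, identically distributed, symmetric and bounded, with variance bounded below. The singular value bound for sub-Gaussian matrices (Vershynin, 2018, Theorem 4.6.1) gives constants $c_2,c_3>0$, depending only on $\lambda_0$, such that
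$$\mathcal E=\{\mathbf M\mathbf M^\top\succeq c_2DI\}\quad\text{has}\quad Q^n(\mathcal E^c)\le2e^{-c_3D}.$$
With a small absolute constant $\epsilon$, set
$$C_3=\frac2{c_3},\qquad W^2=\frac{12D\sqrt L}{(\lambda-\lambda_0)q},\qquad a^2=\frac{\epsilon c_2D}{\sqrt n}.$$
For $g\in\mathbb R^D$ and $h\in\{1,2\}$, define the Ising model
$$P_{g,h}(x)=\frac{Q(x)}{Z(g)}\exp\Big\{-\frac{(g^\top M-ax_h)^2}{2W^2}\Big\}.$$
The normalizer $Z(g)$ does not depend on $h$.

Suppose that $g$ lies in
$$\mathcal G=\{\|g\|_\infty\le6\sqrt L,\ D/2\le\|g\|^2\le4D\}.$$
The total coupling of a block spin to the other block spins is at most $\lambda_0+\|g\|_\infty\|g\|_1/(W^2q)\le\lambda$. A spin in block $j$ has coupling $ag_j/(W^2q)=O(D^{-1/2})$ to $X_h$, which is below $B$ in absolute value. Finally,
$$\alpha_h=\frac{a^2\|g\|^2}{W^4q}\ge\frac{c'q}{\sqrt n\,L}\ge\frac{c''p}{n^{3/2}L^2}\ge\tau$$
if $c$ is small. So $\{h\}$ is a $(\tau,\lambda,B)$-set of hubs.

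*Step 2: a conjugate prior.* Give $g$ the prior $\pi$ with density proportional to $Z(g)^ne^{-\|g\|^2/2}$. Let $\mathsf P_h$ be the resulting law of the sample. The factor $Z(g)^n$ cancels, so the integral over $g$ is Gaussian. With $G=\mathbf M\mathbf M^\top+W^2I$,
$$\frac{d\mathsf P_h}{dQ^n}\propto f_h:=(\det G)^{-1/2}\exp\big(-\tfrac12a^2y_h^\top G^{-1}y_h\big),$$
and the posterior is
$$g\mid\text{data}\sim N\big(\bar g,\ I-\mathbf M^\top G^{-1}\mathbf M\big),\qquad\bar g=a\mathbf M^\top G^{-1}y_h.\tag{10}$$

*Step 3: the two mixtures are close.* Always $f_h\le W^{-n}$. On $\mathcal E$, Hadamard's inequality gives $f_h\ge(D+W^2)^{-n/2}e^{-n}$. Since $1+D/W^2\le p$,
$$\mathsf P_h(\mathcal E^c)\le p^{n/2}e^n\,Q^n(\mathcal E^c)/Q^n(\mathcal E)=o(1).$$

Let $\mathsf R$ have density proportional to $1_{\mathcal E}(\det G)^{-1/2}\exp(-\tfrac12a^2\operatorname{tr}G^{-1})$ with respect to $Q^n$. It does not depend on $h$, and under it $y_h$ is uniform and independent of $\mathbf M$. The density of $\mathsf P_h(\cdot\mid\mathcal E)$ with respect to $\mathsf R$ is proportional to $e^{-\xi}$, where
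$$\xi=\tfrac12a^2\big(y_h^\top G^{-1}y_h-\operatorname{tr}G^{-1}\big).$$
On $\mathcal E$, the Frobenius norm of $a^2G^{-1}$ is at most $a^2\sqrt n/(c_2D)=\epsilon$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives $\mathsf R(|\xi|>x\epsilon)\le2e^{-c'\min(x,x^2)}$, with an absolute constant $c'$. Hence $E_{\mathsf R}|e^{-\xi}-1|\le C\epsilon$. For small $\epsilon$,
$$\operatorname{TV}(\mathsf P_h,\mathsf R)\le1/50,\qquad h=1,2.\tag{11}$$

*Step 4: the prior is concentrated on $\mathcal G$.* Draw the data from $\mathsf R$, and then draw $g$ from (10). By (11), the law of this $g$ is within $1/50$ of $\pi$.

Given $\mathbf M$, each $\bar g_j$ is a Rademacher sum whose squared coefficients add up to at most $a^2n/(c_2D)^2\le1$. The covariance in (10) is at most $I$. So each $g_j$ is sub-Gaussian with variance proxy $2$, and $\|g\|_\infty\le6\sqrt L$ with probability $1-o(1)$.

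Next, $\|\bar g\|^2\le a^2y_h^\top G^{-1}y_h\le\epsilon\sqrt n=o(D)$. The covariance in (10) is the identity on the kernel of $\mathbf M$, whose dimension is at least $D-n$. Hence $\|g\|^2/D\to1$ in probability, and $\pi(\mathcal G)\ge0.96$.

An estimator with success probability $3/4$ in every model would now satisfy
$$0.72\le\tfrac34\pi(\mathcal G)\le\tfrac12\sum_{h=1}^2\mathsf P_h(\widehat{\mathcal H}=\{h\})\le\tfrac12+\tfrac1{50},$$
where the last step uses (11). This is a contradiction. ∎
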